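\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\cN}{\mathcal{N}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Fb}{\overline{F}}
\newcommand{\dis}{\operatorname{dis}}
\newcommand{\dS}{\dim_{S}}
\newcommand{\dEM}{\dim_{EM}}

\title{Fork and Join Queueing Networks with Heavy Tails:\\
A Counting Proof of the Scalability Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a large distributed computation with finite buffers, one slow task can
stall many servers. Zeng, Tan and Xia studied this effect for growing
sequences of fork-and-join queueing networks with blocking that have bounded
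degree, bounded minimum level, a fixed buffer size, and i.i.d.\ regularly
varying service times of index $\alpha>1$. They proved that the throughput
stays bounded away from zero if the extended metric dimension is less than
$\alpha-1$, and only if the scaling dimension is at most $\alpha-1$. Their
proof maps the networks into a lattice and relies on a growth theorem for
greedy lattice animals and on extreme value theory. We give a short,
elementary proof that needs none of these. Its main step counts chains of
services by the inequality of arithmetic and geometric means and takes a
union bound. The count uses only the sizes of balls in the network. It
therefore also shows, under the same assumptions, that a scaling dimension
less than $\alpha-1$ is sufficient.
\end{abstract}

\section{Introduction}

Stream processing, multicast and parallel data analysis all split work among
servers and later merge the results. A standard model for such systems is the
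fork-and-join queueing network with blocking (FJQN/B). A server in this model
must wait both for its inputs and for room to store its outputs, so delays
spread downstream and upstream. A larger network has more places where a long
service can occur. Does its throughput nevertheless stay positive in the
limit?

To pose the question, take a sequence $\cN=\{N_i\}_{i\ge1}$ of finite networks
of unbounded size, and call it \emph{throughput scalable} if the throughputs
have a positive lower limit. With light-tailed service times, the answer is
governed by the degree $D_i$ and the minimum level $L_i^*$ of $N_i$
\cite{ZCTX}, through the condition
\begin{equation}\label{eq:bounded}
  \limsup_{i\to\infty}D_i<\infty
  \qquad\text{and}\qquad
  \limsup_{i\to\infty}L_i^*<\infty .
\end{equation}
For heavy tails, Zeng, Tan and Xia \cite{ZTX} introduced two further
parameters, the scaling dimension $\dS(\cN)$ and the extended metric dimension
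$\dEM(\cN)$. Both are defined in Section~\ref{sec:scaling}. Parts (i) and (ii)
below are their main theorem. Part (iii) comes out of the new proof.

\begin{theorem}\label{thm:main}
Let $\cN=\{N_i\}_{i\ge1}$ be a sequence of finite, connected, acyclic FJQN/Bs
$N_i=(V_i,E_i)$ that satisfies \eqref{eq:bounded} and
$\limsup_i|V_i|=\infty$. Let all buffers be initially empty and of one fixed
size, and let the service times be i.i.d.\ with one fixed law, regularly
varying with index $\alpha>1$.
\begin{enumerate}
\item[(i)] If $\dEM(\cN)<\alpha-1$, then $\cN$ is throughput scalable.
\item[(ii)] If $\cN$ is throughput scalable, then $\dS(\cN)\le\alpha-1$.
\item[(iii)] If $\dS(\cN)<\alpha-1$, then $\cN$ is throughput scalable.
\end{enumerate}
\end{theorem}

Table~\ref{tbl:examples} lists some instances, which are discussed in
Section~\ref{sec:examples}. In its last two rows, part (i) gives no conclusion
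for $\alpha\le3$.

\begin{table}[ht]
\centering
\caption{Scalability conditions under the assumptions of
Theorem~\ref{thm:main}.}\label{tbl:examples}
\smallskip
\begin{tabular}{|l|c|c|c|c|}
\hline
Network & $\dS$ & $\dEM$ & Necessary & Sufficient\\
\hline
Tandem & $1$ & $1$ & $\alpha\ge2$ & $\alpha>2$\\
$d$-dimensional lattice & $d$ & $d$ & $\alpha\ge d+1$ & $\alpha>d+1$\\
Sierpinski triangle & $\log_23$ & $2$ & $\alpha\ge1+\log_23$
  & $\alpha>1+\log_23$\\
Slowly branching tree & $1$ & $\ge2$ & $\alpha\ge2$ & $\alpha>2$\\
\hline
\end{tabular}
\end{table}

\subsection{Contribution and Limitation}

The contribution is a proof of Theorem~\ref{thm:main} from first principles.
The only fact it quotes is that the limit defining the throughput exists and
is the same at every node.

\begin{itemize}
\item \emph{Sufficiency.} The proof in \cite{ZTX} cuts the precedence graph
into layers, pins the endpoints of paths by superadditivity, maps the graph
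into a lattice, covers each path by a lattice animal, and handles collisions
of the map by convolving the service law. It then imports the main estimate
from Martin \cite{MartinAnimals}. One count and one union bound
(Appendix~\ref{apd:suf}) replace all of these steps, the imported estimate
included. They also give an explicit throughput bound for each finite network.

\item \emph{Necessity.} We keep the block construction of \cite{ZTX}. The
inequality $1-p\le e^{-p}$ replaces the Fr\'echet limit theorem, and no
comparison theorem for subnetworks is needed.

\item \emph{The threshold.} With no lattice in the argument, the dimension
need not be an integer. This yields part (iii), and places the critical tail
index at $\dS(\cN)+1$.
\end{itemize}

Theorem~\ref{thm:main} does not decide the boundary case
$\alpha=\dS(\cN)+1$. The constants are not optimized, and our lower bound on
throughput does not improve with the buffer size.

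\subsection{Related Work}

Martin \cite{MartinTandem} proved scalability for tandem networks under an
integral condition on the tail, and Chaintreau \cite{Chaintreau} treated
periodic grids. The closest work is \cite{ZTX}; all our comparisons are with
its arXiv text. Besides the model, three elementary devices are taken from
that paper and proved again here: a function that decreases along precedence
arcs, the construction of paths through blocks of services, and the bound on
balls in terms of the extended metric dimension.

The ingredients of the sufficiency proof are also known in other settings.
Linear growth of greedy lattice animals goes back to Cox, Gandolfi, Griffin
and Kesten \cite{CGGK}. The idea of bounding the number of weights above each
threshold and integrating over thresholds is taken from Martin
\cite{MartinAnimals}, as is the form of the resulting tail integral. The union
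bound over chains is the classical first-moment argument for longest
increasing subsequences \cite{Hammersley,Kingman}. Hambly and Martin \cite{HM}
control heavy-tailed passage times through longest chains of heavy sites, and
Gou\'er\'e and Marchand \cite{GM} carry Martin's bound over to paths through
Poisson points. What we add is that chains in the precedence graph of an
arbitrary network can be counted directly, from heights and ball sizes alone.

Baslingker, Spivak and Vir\'ag \cite{BSV1,BSV2} recently found the exact tail
condition for linear growth of last-passage times and greedy animals on
Euclidean lattices. On those lattices their bound is sharper than the integral
used here. Substituting it for Martin's in \cite{ZTX} would still require the
lattice embedding.

\medskip
Section~\ref{sec:model} fixes the model, and Section~\ref{sec:prelim} explains
the idea of the count. Section~\ref{sec:scaling} turns the two dimensions into
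bounds on balls, and Section~\ref{sec:examples} gives examples.
Section~\ref{sec:proof} deduces Theorem~\ref{thm:main} from two throughput
bounds, which are proved in the appendices. Section~\ref{sec:conclusion}
closes with a question. Sections~\ref{sec:prelim} and~\ref{sec:examples} are
not used in the proof.

\section{Model and Preliminaries}\label{sec:model}

\subsection{FJQN/B Model}

A network is a finite, connected, directed acyclic graph $N=(V,E)$. Each node
is a first-come first-served server. Each arc carries an initially empty
buffer of integer size $b\ge1$. A free server starts a service once every
incoming buffer holds a job and every outgoing buffer has room. On completion
it takes one job from each incoming buffer and puts one in each outgoing
buffer.

Let $S_{m,v}$ and $T_{m,v}$ be the duration and the completion time of service
number $m\ge0$ at node $v$. The dynamics are
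\begin{equation}\label{eq:rec}
 T_{m,v}=S_{m,v}+\max\Big(\{T_{m,u}:(u,v)\in E\}\cup\{T_{m-1,v}\}
 \cup\{T_{m-b,w}:(v,w)\in E\}\Big),
\end{equation}
where terms with a negative index are omitted and $\max\emptyset=0$. The
durations are i.i.d.\ and nonnegative, with finite positive mean and tail
$\Fb(t)=\PP[S_{m,v}>t]$. The \emph{throughput} $\theta(N)$ is given by
\begin{equation}\label{eq:theta}
 \frac1{\theta(N)}=\lim_{m\to\infty}\frac{\EE[T_{m,v}]}{m}.
\end{equation}
This limit exists and does not depend on $v$ \cite{DLT}.

The service law is \emph{regularly varying with index $\alpha$} if
$\Fb(ct)/\Fb(t)\to c^{-\alpha}$ as $t\to\infty$, for every $c>0$. We use only
the consequence
\begin{equation}\label{eq:tail}
 \lim_{t\to\infty}\frac{\log\Fb(t)}{\log t}=-\alpha .
\end{equation}
Indeed, the increments of $j\mapsto\log\Fb(2^j)$ tend to $-\alpha\log2$. This
gives \eqref{eq:tail} along powers of two, and monotonicity of $\Fb$ gives it
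in general.

\subsection{Precedence Graph}

The \emph{precedence graph} has a vertex $x=(m,v)$ of weight $S_x$ for each
$m\ge0$ and $v\in V$. We call its vertices \emph{services} and keep the word
\emph{node} for elements of $V$. Its arcs record the three kinds of terms in
\eqref{eq:rec}:
\[
\begin{array}{lll}
\text{Type I:}   & (m,v)\to(m,u),   & (u,v)\in E;\\
\text{Type II:}  & (m,v)\to(m-1,v), & m\ge1;\\
\text{Type III:} & (m,v)\to(m-b,w), & (v,w)\in E,\ m\ge b.
\end{array}
\]
This graph is acyclic, because Types II and III lower $m$ and $N$ is acyclic.
Since the weights are nonnegative, unrolling \eqref{eq:rec} gives
\begin{equation}\label{eq:lpp}
 T_x=\max\Big\{\sum_{y\in\pi}S_y:\ \pi\text{ is a directed path starting at }
 x\Big\}.
\end{equation}
Write $x\succ y$ if a directed path with at least one arc leads from $x$
to~$y$.

\subsection{Topological Concepts}

The distance $\dis(u,v)$, the diameter $\Delta(N)$ and the maximum degree
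$D(N)$ refer to $N$ with directions ignored. For an integer $r\ge1$, the
\emph{ball} $B(v,r)$ is the set of nodes within distance $r$ of $v$. The
\emph{minimum level} $L^*(N)$ is the least integer $L\ge0$ for which some
labelling $l:V\to\mathbb Z$ satisfies
\[
 1\le l(w)-l(v)\le L\qquad\text{for all }(v,w)\in E.
\]
Fix a labelling that attains $L^*(N)$, shifted so that $\min l=0$. The
\emph{height} of a service is the nonnegative integer
\begin{equation}\label{eq:height}
 h(m,v)=\big(L^*(N)+1\big)\,m+l(v).
\end{equation}
Note that a service is determined by its height and its node.

\subsection{Throughput Scalability}

Consider a sequence $\cN=\{N_i\}_{i\ge1}$ with $\limsup_i|V_i|=\infty$, in
which $b$ and $\Fb$ do not depend on $i$. Put $D_i=D(N_i)$ and
$L_i^*=L^*(N_i)$. Each of these numbers is finite, so \eqref{eq:bounded} says
that both sequences are bounded.

\begin{definition}
The sequence $\cN$ is \emph{throughput scalable} if
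$\liminf_{i\to\infty}\theta(N_i)>0$.
\end{definition}

\section{Preliminary Analysis}\label{sec:prelim}

This section is motivation only. The number of paths from a service of height
$n$ is typically exponential in $n$. A union bound over whole paths is
therefore of no use when tails are polynomial. Instead we fix a threshold $t$
and record only those services on a path that last longer than $t$.

\medskip
\noindent{\bf Tandem Network}: Suppose that $k$ services are recorded.
Consecutive ones differ in height by about $n/k$, so their nodes are within
about $n/k$ of each other. This leaves about $(n/k)^2$ choices per service.
Each choice exceeds $t$ with probability $\Fb(t)$, so $k$ should be at most of
order $n\Fb(t)^{1/2}$. This is integrable in $t$ when $\alpha>2$.

\medskip
\noindent{\bf General Network}: If balls of radius $r$ have about $r^d$ nodes,
there are about $(n/k)^{d+1}$ choices per service. The bound on $k$ becomes
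$n\Fb(t)^{1/(d+1)}$, which is integrable when $\alpha>d+1$. Coordinates for the
nodes play no part. All we need from a dimension is thus a bound on balls.

\section{Characterization of Scaling}\label{sec:scaling}

The two definitions below are those of \cite{ZTX}.

\subsection{Scaling Dimension}

\begin{definition}\label{def:S}
The \emph{scaling dimension} $\dS(\cN)$ is the supremum of
\[
 \limsup_{n\to\infty}\frac{\log|\bar V_n|}{\log\Delta(\bar N_n)}
\]
over all indices $i_1<i_2<\cdots$ and all connected subnetworks
$\bar N_n=(\bar V_n,\bar E_n)$ of $N_{i_n}$ with $\Delta(\bar N_n)\to\infty$.
\end{definition}

\subsection{Extended Metric Dimension}

\begin{definition}\label{def:EM}
The \emph{extended metric dimension} $\dEM(\cN)$ is the least integer $k$ for
which there is a constant $\Lambda$ with the following property. Every $N_i$
has nonempty node sets $W_1,\dots,W_{k_i}$, with $k_i\le k$, such that the map
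\[
 v\mapsto\big(\dis(v,W_1),\dots,\dis(v,W_{k_i})\big)
\]
takes each value at most $\Lambda$ times. Here
$\dis(v,W)=\min_{w\in W}\dis(v,w)$. If there is no such $k$, then
$\dEM(\cN)=\infty$.
\end{definition}

\subsection{Relationship to Ball Growth}

\begin{lemma}\label{lem:balls}
Assume \eqref{eq:bounded}, and let $d>0$ be real. If $\dEM(\cN)\le d$, or if
$\dS(\cN)<d$, then there is a constant $C$ such that $|B(v,r)|\le Cr^d$ for
every ball in every $N_i$.
\end{lemma}

\begin{proof}
Suppose that $k=\dEM(\cN)\le d$. Each function $\dis(\cdot,W_j)$ changes by at
most one along an arc, so it takes at most $2r+1$ values on $B(v,r)$. Hence
$|B(v,r)|\le\Lambda(2r+1)^k\le3^k\Lambda r^d$.

For the second case, which is needed only for Theorem~\ref{thm:main}(iii),
suppose that no $C$ works. Then for each $n$ some $N_{i_n}$ has a ball $B_n$ of
radius $r_n$ with $|B_n|>n(2r_n)^d$. As $|B_n|\to\infty$ and each network is
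finite, we may pass to a subsequence along which $i_n$ is strictly increasing.
The subnetwork induced on $B_n$ is connected and has diameter
$\Delta_n\le2r_n$, so $|B_n|\ge\Delta_n^d$. The degrees are bounded and
$|B_n|\to\infty$, so $\Delta_n\to\infty$. Therefore $\dS(\cN)\ge d$.
\end{proof}

\section{Examples}\label{sec:examples}

The assumptions of Theorem~\ref{thm:main} are in force. In particular, arcs are
oriented so that \eqref{eq:bounded} holds. The dimensions in the first three
rows of Table~\ref{tbl:examples} are given in \cite{ZTX}.

\medskip
\noindent{\bf Tandem and Lattice Networks}: For growing cubes in $\mathbb Z^d$,
both dimensions equal $d$, and parts (i) and (iii) agree. A tandem network has
$L^*=1$ and $|B(v,r)|\le3r$. Whatever its length, Theorem~\ref{thm:suf} below
gives
\[
 \frac1{\theta(N)}\le4\sqrt{3e}\int_0^\infty\Fb(t)^{1/2}\,dt .
\]

\medskip
\noindent{\bf Fractal Network}: The Sierpinski triangle of side $2^j$ has
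$(3^{j+1}+3)/2$ nodes. In a larger triangle, a ball of radius $2^j$ is covered
by at most four copies of it. Hence $\dS(\cN)=\log_23$, whereas $\dEM(\cN)=2$.
Part (iii) improves the sufficient condition from $\alpha>3$ to
$\alpha>1+\log_23$.

\medskip
\noindent{\bf Slowly Branching Tree}: The dimensions can differ even when $\dS$
is an integer. Take a rooted tree in which nodes at the depths $s_j=2^{2^j}$,
$j\ge0$, have two children and all other nodes have one. Let $N_i$ be this tree
cut at depth $i$, directed away from the root. The number of nodes at depth $s$
tends to infinity with $s$, so $|V_i|/i\to\infty$. As $V_i$ is a ball of radius
$i$, Lemma~\ref{lem:balls} shows that $\dEM(\cN)\ge2$.

The depths in a subtree of diameter $\Delta\ge1$ lie in an interval of length
$\Delta$. If this interval contains two or more of the $s_j$, then the largest
one, $s_J$, satisfies $s_J/2\le s_J-s_{J-1}\le\Delta$. The subtree then has at
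most $2^{J+1}\le2\log_2(2\Delta)$ nodes at each depth. Otherwise it has at most
two at each depth. Its size is thus at most $2(\Delta+1)\log_2(2\Delta)$, and
it is at least $\Delta$. So $\dS(\cN)=1$, and the sequence is scalable for all
$\alpha>2$. This example also shows that the inequality
$\dEM\le\lceil\dS\rceil$, stated as Conjecture~1 in the arXiv text of
\cite{ZTX}, can fail.

\section{Proof of Theorem 1}\label{sec:proof}

We use two bounds on the throughput of a single network. Neither assumes
regular variation. They are proved in Appendices~\ref{apd:nec}
and~\ref{apd:suf}.

\begin{theorem}\label{thm:nec}
Let $N$ be a network as in Section~\ref{sec:model}, and let
$(\bar V,\bar E)$ be a connected subnetwork of diameter $\Delta\ge1$. If $t>0$
satisfies $b\Delta|\bar V|\,\Fb(t)\ge1$, then $\theta(N)\le4b\Delta/t$.
\end{theorem}

\begin{theorem}\label{thm:suf}
Let $N$ be a network as in Section~\ref{sec:model}, and let $C,d>0$ be real
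numbers such that $|B(v,r)|\le Cr^d$ for all nodes $v$ and integers $r\ge1$.
Then
\begin{equation}\label{eq:suf}
 \frac1{\theta(N)}\le\big(L^*(N)+1\big)\Big(1+\frac1d\Big)
 \int_0^\infty\big(eC\,\Fb(t)\big)^{1/(d+1)}\,dt .
\end{equation}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Part (ii).} Suppose that $\dS(\cN)>\alpha-1$, and choose real numbers
$\beta,d$ with $\alpha<\beta<d+1<\dS(\cN)+1$. By Definition~\ref{def:S}, there
are indices $i_1<i_2<\cdots$ such that $N_{i_n}$ has a connected subnetwork
with diameter $\Delta_n\to\infty$ and at least $\Delta_n^d$ nodes. Put
$t_n=\Delta_n^{(d+1)/\beta}$. For large $n$, \eqref{eq:tail} gives
$\Fb(t_n)\ge t_n^{-\beta}=\Delta_n^{-(d+1)}$. So Theorem~\ref{thm:nec} applies,
and
\[
 \theta(N_{i_n})\le4b\,\Delta_n^{1-(d+1)/\beta}\longrightarrow0 .
\]
Hence $\cN$ is not scalable.

\emph{Parts (i) and (iii).} Choose a real $d>0$ with
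$\min\{\dEM(\cN),\dS(\cN)\}<d<\alpha-1$. By Lemma~\ref{lem:balls},
Theorem~\ref{thm:suf} applies to every $N_i$ with the same $C$. The integral in
\eqref{eq:suf} is finite by \eqref{eq:tail}, since $\alpha/(d+1)>1$. The levels
$L_i^*$ are bounded by \eqref{eq:bounded}. Hence $\inf_i\theta(N_i)>0$.
\end{proof}

\begin{remark}
The integral criterion of \cite[Theorem 3]{ZTX} follows in the same way, with
$d=K-1$. That is, under \eqref{eq:bounded} the sequence is scalable if
$\dEM(\cN)\le K-1$ and $\int_0^\infty\Fb(t)^{1/K}dt<\infty$ for some integer
$K\ge2$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

Both directions of the scalability theorem come from counting the long services
that one precedence path can visit. A large subnetwork of small diameter offers
many of them, and a polynomial bound on balls allows few. Under the assumptions
of Theorem~\ref{thm:main}, the two estimates meet at $\alpha=\dS(\cN)+1$. It
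would be interesting to know whether the exact lattice criterion of
\cite{BSV1,BSV2} has a counterpart that decides this boundary case for fractal
networks.

\appendix

\section{Preliminaries on Precedence Graph}\label{apd:prec}

\begin{lemma}\label{lem:prec}
Let $x=(m,v)$ and $y=(m',v')$ be services.
\begin{enumerate}
\item[(a)] If $m-m'>b\dis(v,v')$, then $x\succ y$.
\item[(b)] If $x\succ y$, then $h(x)-h(y)\ge\max\{1,\dis(v,v')\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Follow a shortest undirected path from $v$ to $v'$. Use a Type I arc for
each step against an arc of $N$, and a Type III arc for each step along one.
The index drops by at most $b\dis(v,v')$, so it stays above $m'$. Type II arcs
then lead to $y$.

(b) Write $L=L^*(N)$. By \eqref{eq:height}, the height drops by at least $1$
along a Type I arc, by $L+1$ along a Type II arc, and by at least
$(L+1)b-L\ge1$ along a Type III arc. Each arc moves the node by distance at
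most one, so a path from $x$ to $y$ has at least $\max\{1,\dis(v,v')\}$ arcs.
\end{proof}

\section{Proof of Theorem 2}\label{apd:nec}

Put $q=b\Delta$, and for $j\ge0$ define the block of services
\[
 R_j=\{(m,u):\ 2jq\le m<(2j+1)q,\ u\in\bar V\}.
\]
By Lemma~\ref{lem:prec}(a), $x\succ y$ whenever $x\in R_{j+1}$ and $y\in R_j$.
Fix $v\in\bar V$ and $J\ge1$. Since $(2Jq,v)\in R_J$, some path from $(2Jq,v)$
visits a heaviest service of each of $R_{J-1},\dots,R_0$. The largest weight in
a block exceeds $t$ with probability
\[
 1-\big(1-\Fb(t)\big)^{q|\bar V|}\ge1-e^{-1}>\tfrac12 .
\]
By \eqref{eq:lpp}, $\EE[T_{2Jq,v}]\ge Jt/2$. Dividing by $2Jq$ and letting
$J\to\infty$ gives $1/\theta(N)\ge t/(4q)$. \qed

\section{Proof of Theorem 3}\label{apd:suf}

Fix a service $x_0=(m,v)$ and let $n=h(x_0)$. For $k\ge1$, a \emph{$k$-chain}
is a sequence of services $(x_1,\dots,x_k)$ with
$x_0\succ x_1\succ\dots\succ x_k$.

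\medskip
\noindent\emph{Part a: counting chains.}
By Lemma~\ref{lem:prec}(b), the heights in a $k$-chain decrease strictly and
lie in $\{0,\dots,n-1\}$. They can be chosen in at most
$\binom nk\le(en/k)^k$ ways. Fix them, and put $r_j=h(x_{j-1})-h(x_j)\ge1$, so
that $r_1+\dots+r_k\le n$. By the same lemma, the node of $x_j$ lies in the
ball of radius $r_j$ about the node of $x_{j-1}$. Height and node determine a
service, so given $x_{j-1}$ there are at most $Cr_j^d$ choices for $x_j$. The
inequality of arithmetic and geometric means gives $r_1\cdots r_k\le(n/k)^k$.
Therefore
\begin{equation}\label{eq:count}
 \#\{k\text{-chains}\}\le\Big(eC\,(n/k)^{d+1}\Big)^k .
\end{equation}

\medskip
\noindent\emph{Part b: the union bound.}
For $t\ge0$, let $Z(t)$ be the largest $k$ such that some $k$-chain has all its
weights greater than $t$, with $Z(t)=0$ if there is no such chain. Put
$a=n\,(eC\Fb(t))^{1/(d+1)}$. The services in a $k$-chain are distinct, so their
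weights all exceed $t$ with probability $\Fb(t)^k$. By \eqref{eq:count} and the
union bound,
\[
 \PP[Z(t)\ge k]\le\PP[Z(t)\ge k]^{1/k}\le\min\big\{1,(a/k)^{d+1}\big\}.
\]
The right side is nonincreasing in $k$, so summing over $k\ge1$ gives
\begin{equation}\label{eq:EZ}
 \EE[Z(t)]\le\int_0^\infty\min\big\{1,(a/s)^{d+1}\big\}\,ds
 =\Big(1+\frac1d\Big)a .
\end{equation}

\medskip
\noindent\emph{Part c: integrating over thresholds.}
On any path from $x_0$, the services after $x_0$ with weight greater than $t$
form a chain, so there are at most $Z(t)$ of them. Since
$S_y=\int_0^\infty\mathbf 1\{S_y>t\}\,dt$, formula \eqref{eq:lpp} yields
$T_{x_0}\le S_{x_0}+\int_0^\infty Z(t)\,dt$. By Tonelli's theorem and
\eqref{eq:EZ},
\[
 \EE[T_{m,v}]\le\EE[S_{0,v}]+n\Big(1+\frac1d\Big)
 \int_0^\infty\big(eC\,\Fb(t)\big)^{1/(d+1)}\,dt .
\]
Divide by $m$ and let $m\to\infty$. By \eqref{eq:height}, $n/m\to L^*(N)+1$,
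and \eqref{eq:suf} follows from \eqref{eq:theta}. \qed

\end{document}
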